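# Asymptotically Sharp Null Space Limits for Arbitrary Measurements in Recovery of Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish limits that no choice of $m$ linear measurements of a real $n_1\times n_2$ matrix, $n_1\le n_2$, can overcome. First, if $n_2\ll m\ll n_1n_2$, every null space contains a matrix $W\ne0$ with $\|W\|_F\ge(1-o(1))(\sqrt{n_1}+\sqrt{n_2})m^{-1/2}\|W\|_*$. Gaussian measurements attain this bound. This gives the exact leading constant of the Gelfand widths of the nuclear norm ball for every shape, including square matrices. Second, every null space approximately contains each bounded singular value profile $x$ of length $1\ll s\ll n_1$ for which $\|x\|_1^2/\|x\|_2^2$ exceeds $m/n_2$ by a fixed fraction of $s$. Consequently, for $1\ll r\ll n_1\ll n_2$ and fixed $p\in(0,1]$, the least number of measurements with which global Schatten-$p$ minimization recovers all matrices of rank at most $r$ is $(C_p+o(1))rn_2$. The constant $C_p$ is explicit and increases strictly from 2 to 4.

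## 1. Introduction

Many problems in signal processing require the recovery of a low-rank matrix from incomplete measurements $b=\mathcal A(X)$, where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear. A standard estimate is a solution of
$$\min_X\|X\|_p^p\quad\text{subject to}\quad\mathcal A(X)=b,\tag{1}$$
where $\|X\|_p^p=\sum_i\sigma_i^p(X)$. For $p=1$ this is nuclear norm minimization (NNM) [1], and for $0<p<1$ it is Schatten-$p$ quasi-norm minimization.

Malek-Mohammadi, Babaie-Zadeh and Skoglund [2] showed that, for each fixed operator, taking $p<1$ never lowers the largest rank that is uniformly recovered. Their result leaves open how large the gain is, and whether NNM could match it with better measurements. Answering this requires knowing which singular values a null space of given codimension can avoid.

For random operators, much is known. Gaussian recovery bounds follow from Gordon's theorem [3, 4]. Belinschi, Collins and Nechita [5] determined the singular values occurring in a random complex subspace when $n_1$ is fixed and $n_2\to\infty$. For arbitrary operators, the closest results are estimates of Gelfand widths. Carl and Defant [6] found the order $\sqrt{n/m}$ for the nuclear norm ball of $n\times n$ matrices, and Chávez-Domínguez and Kutzarova [7] treated $p<1$. These estimates hold only up to constants, so they cannot decide whether a designed operator beats a Gaussian one.

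We prove converses with exact leading constants. For square matrices and $n\ll m\ll n^2$, the width is $(2+o(1))\sqrt{n/m}$, and a corresponding formula holds for every shape. For wide matrices and long low-rank profiles, the Gaussian bound behind this formula is asymptotically the only restriction that an operator can impose on its null space. This yields the optimal measurement count for every $p$ when $1\ll r\ll n_1\ll n_2$.

Section 2 states the results, Section 3 proves them, and Section 4 concludes.

*Notations.* Matrices are real and $n_1\le n_2$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values $\sigma_i$ are in decreasing order and form the vector $\sigma(\cdot)$. For $x\ne0$, put $\nu(x)=\|x\|_1^2/\|x\|_2^2$, and put $\nu(W)=\nu(\sigma(W))$. We write $\mathcal N(\mathcal A)=\ker\mathcal A\setminus\{0\}$. The positive and negative parts of a symmetric matrix are $H_\pm\succeq0$. The notation $a\ll b$ means $a/b\to0$.

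## 2. Main Results

### 2.1. Limits on null spaces

The spherical section constant of $\mathcal A$ [8] is
$$\Delta(\mathcal A)=\min_{W\in\mathcal N(\mathcal A)}\nu(W).$$
Its standard lower bound for Gaussian operators is the following.

**Proposition 1** (consequence of [3]). *If $\mathcal A$ has independent standard Gaussian entries, then with probability at least $1-e^{-t^2/2}$,*
$$\sqrt{\Delta(\mathcal A)}\ge\frac{\sqrt{m-1}-t}{\sqrt{n_1}+\sqrt{n_2}}.$$

Our first theorem shows that no operator does asymptotically better.

**Theorem 1.** *If $m/n_2\to\infty$ and $m/(n_1n_2)\to0$, then*
$$\sup_{\mathcal A}\Delta(\mathcal A)=(1+o(1))\frac{m}{(\sqrt{n_1}+\sqrt{n_2})^2}.$$

By definition, $\inf_{\mathcal A}\Delta(\mathcal A)^{-1/2}$ is the $m$th Gelfand width of the nuclear norm unit ball in the Frobenius norm. Since $W$ and $-W$ have the same measurements when $W\in\ker\mathcal A$, it also bounds from below the worst-case error of every decoder on that ball.

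The second theorem concerns whole singular value profiles.

**Theorem 2.** *For $p\in(0,1]$ and $\epsilon\in(0,1)$ there is $K$ with the following property. Let $s\ge K$ and $n_1\ge Ks$. Let $x\in[0,1]^s$ be nonzero and nonincreasing, and put $x_i=0$ for $i>s$. If*
$$m\le(\nu(x)-\epsilon s)\,n_2,$$
*then the null space of every $\mathcal A$ contains a matrix $W$ with $\sum_i|\sigma_i(W)-x_i|^p\le\epsilon s$.*

Suppose that $\|x\|_2^2$ is of order $s$ and $\epsilon$ is small. For $p=1$, the conclusion gives $\nu(W)\le(\|x\|_1+\epsilon s)^2/(\|x\|_2^2-2\epsilon s)$. Hence, when $n_1\ll n_2$, Proposition 1 shows that the threshold $\nu(x)n_2$ is sharp.

### 2.2. The optimal number of measurements

Recovery is governed by a known null space condition.

**Lemma 1** ([2, 9, 10]). *Program (1) uniquely recovers all matrices of rank at most $r$ if and only if $\sum_{i\le r}\sigma_i^p(W)<\sum_{i>r}\sigma_i^p(W)$ for all $W\in\mathcal N(\mathcal A)$.*

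Let $m_p(r)$ be the least $m$ for which some operator has this property, and define
$$C_p=\sup_{0<t\le1}\frac{(1+t^{1-p})^2}{1+t^{2-p}}.$$

**Theorem 3.** *Fix $p\in(0,1]$. If $r\to\infty$ and $r/n_1\to0$, then*
$$(C_p-o(1))\,rn_2\le m_p(r)\le(C_p+o(1))\,r(\sqrt{n_1}+\sqrt{n_2})^2.$$
*Gaussian operators achieve the upper bound with probability tending to one. If also $n_1/n_2\to0$, then $m_p(r)=(C_p+o(1))rn_2$. The constant $C_p$ is strictly increasing, with*
$$\lim_{p\to0}C_p=2,\qquad C_{1/2}=1+2/\sqrt3\approx2.155,\qquad C_1=4.$$

Any uniform recovery method needs $m\ge2rn_2$, because $\mathcal A$ must be injective on matrices supported on $2r$ given rows. Thus, for $1\ll r\ll n_1\ll n_2$, the choice $p=1/2$ is within 8% of the identifiability limit. Moreover, $C_{1/2}(1+8^{-1/2})^2<4$. So for $1\ll r\ll n_1\le n_2/8$, Schatten-$1/2$ minimization with Gaussian measurements needs fewer measurements than NNM with any operator.

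## 3. Proofs of results

### 3.1. Preliminaries

In Lemmas 2 and 3 and the proof of Theorem 1, all objects form sequences. Limits and $o(\cdot)$ refer to a fixed free ultrafilter.

Put $N=n_1+n_2$, $\tau=N^{-1}\operatorname{tr}$ and $\|A\|_{L^q}=(\mathbb E\,\tau|A|^q)^{1/q}$. Let $\mathbb D$ be the space of dilations $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ with $X\in\mathbb R^{n_1\times n_2}$. Linear maps on $\mathbb R^{N\times N}$ are treated as $N^2\times N^2$ matrices. We use the noncommutative Khintchine inequality [11, §9.8]: a centered symmetric Gaussian matrix $g$ satisfies $\|g\|_{L^q}\le c_q\|\mathbb Eg^2\|^{1/2}$.

For a centered symmetric random matrix $\zeta$, define
$$\eta(W)=\mathbb E\,\zeta W\zeta,\qquad a_0=I,\quad a_1=0,\quad a_\ell=\sum_{i+j=\ell-2}\eta(a_i)a_j.\tag{2}$$
Thus $a_\ell$ is a sum over noncrossing pairings. It is the $\ell$th matrix-valued moment of the free semicircular element with covariance $\eta$, whose norm is at most $2\|\eta(I)\|^{1/2}$ [12].

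The next lemma says that powers are nearly linear when projected onto a small subspace. The suppression of crossings in its proof follows ideas of [12, 13].

**Lemma 2.** *Suppose that*
$$\|\mathbb E\zeta^2\|=O(1),\qquad\|\operatorname{Cov}\zeta\|=o(1),\qquad\sum_l\sigma_l(\eta)^4=o(N^2/m).$$
*Let $\xi$ be a symmetric matrix with $\|\xi-\zeta\|_{L^2}=o(1)$ which, conditionally on some $\sigma$-field, is centered Gaussian with second moment bounded by a constant. Fix $q$ and $J$, let $S=J^{-1/2}\sum_{j\le J}\xi_j$ for independent copies $\xi_j$, and put $T(W)=\sum_{i+j=2q-2}a_iWa_j$. Then, for every deterministic orthogonal projection $P$ on $\mathbb R^{N\times N}$ of rank at most $m$,*
$$|\mathbb E\,\tau S^{2q}-\tau a_{2q}|+\|P(S^{2q-1}-TS)\|_{L^2}\le CJ^{-1/2}+o(1).$$
*Here $C$ depends only on $q$ and the second moment bounds.*

*Proof.* Expand $S^\ell$ and group the terms by the partition of $\{1,\dots,\ell\}$ recording equal indices. Since $\xi$ and $-\xi$ have the same law, two terms are orthogonal unless the same indices occur an odd number of times in both. A partition with $t$ odd and $e$ even blocks therefore contributes $O(J^{(t+2e-\ell)/2})$ in $L^2$. Only partitions $\pi$ into singletons and pairs remain.

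Let $F_\pi(\xi_1,\dots,\xi_t)$ be the product with these arguments at the singletons, averaged over an independent copy placed at each pair. After this average is subtracted, two terms are orthogonal unless they also share a paired index. Hence, in $L^2$,
$$S^\ell=\sum_\pi S_\pi+O(J^{-1/2}),\qquad S_\pi=J^{-t/2}\sum_{j_1,\dots,j_t\text{ distinct}}F_\pi(\xi_{j_1},\dots,\xi_{j_t}).$$
Also $\|AS_\pi\|_{L^2}\le\sqrt{t!}\,\|AF_\pi\|_{L^2}$ for every linear map $A$.

The norms $\|AF_\pi\|_{L^2}$ and the averages over pairs depend only on the covariance of $\xi$. Take a Gaussian pair $(g,\tilde g)$ with the joint covariance of $(\zeta,\xi)$. By the Khintchine inequality and interpolation, $g-\tilde g$ is $o(1)$ in every $L^q$. By Hölder's inequality, we may therefore compute these quantities with $g$.

Suppose two pairs of $\pi$ cross, or a pair encloses a singleton. Then
$$\|F_\pi\|_{L^2}^2=\mathbb E\,\tau(gAg'BgCg'D)=\mathbb E\,\tau\big(\eta(Ag'B)\,Cg'D\big),$$
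where $g,g'$ are independent copies and $A,B,C,D$ are products of further copies. Truncating the singular values of $A$ and $B$ at $R$ changes this by $O(1/R)$. After truncation,
$$\|\eta(Ag'B)\|_{L^2}^2\le N^{-1}\|\eta\|_F^2\,R^4\|\operatorname{Cov}\zeta\|=o(1).$$
Indeed, $\eta$ has the same entries as $\operatorname{Cov}\zeta$, whose trace is $O(N)$. These partitions are therefore negligible.

For the other partitions, $F_\pi=b_0g_1b_1\cdots g_tb_t$ with bounded deterministic $b_i$. The covariance of $F_\pi$ has the same entries as the map $W\mapsto\mathbb EF_\pi WF_\pi^T$. This map is a composition of $t$ copies of $\eta$ and bounded maps, and $\|\eta\|\le\|\eta(I)\|$. For $t\ge2$, Hölder's inequality gives
$$\mathbb E\|PF_\pi\|_F^2\le\sqrt m\,\|\operatorname{Cov}F_\pi\|_F\le O(\sqrt m)\Big(\sum_l\sigma_l(\eta)^4\Big)^{1/2}=o(N).$$
For $\ell=2q-1$, the remaining terms have $t=1$ and sum to $TS$. For $\ell=2q$, terms with $t\ge1$ have mean zero, and the remaining terms sum to $a_{2q}$. ∎

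The following is a matrix analogue of Hoory's bound for universal covers [14]. It uses the resolvent equation underlying Lehner's formula [15].

**Lemma 3.** *Suppose that $\zeta\in\mathbb D$, $\|\mathbb E\zeta^2\|=O(1)$, $n_i/N\to w_i>0$ and $\lim\tau a_2\ge1$. If $\lim\tau a_{2q}\le\lambda^{2q}$ for all $q$, then $\lambda\ge(w_1^{-1/2}+w_2^{-1/2})/\sqrt2$.*

*Proof.* Work in the tracial ultraproduct. Its trace is faithful, so the semicircular element has norm at most $\lambda$ there. For $z>\lambda$, the expected resolvent $G=\sum_\ell a_\ell z^{-\ell-1}$ is positive, invertible and block diagonal. By (2), $G^{-1}+\eta(G)=z$.

Increase $z$ slightly and approximate $G$ by an element of finite spectrum. We may then assume
$$G^{-1}+\eta(G)\preceq z,\qquad G=\sum_ig_ie_i+\sum_jg'_je'_j,$$
where the projections $e_i$ and $e'_j$ partition the two blocks, and $y_i=zg_i-1$ and $y'_j=zg'_j-1$ are positive.

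The numbers $\pi_{ij}=\tau(e_i\eta(e'_j))$ are nonnegative and sum to $\frac12\tau a_2\ge\frac12$. Testing the inequality against each projection and summing gives
$$\sum_{i,j}\pi_{ij}\frac{g_ig'_j}{y_i}\le w_1,\qquad\sum_{i,j}\pi_{ij}\frac{g_ig'_j}{y'_j}\le w_2.$$
Now $z^2g_ig'_j=(1+y_i)(1+y'_j)\ge(\sqrt{y_i}+\sqrt{y'_j})^2$. With $\theta_{ij}=\sqrt{y_i}/(\sqrt{y_i}+\sqrt{y'_j})$, it follows that
$$\sum\pi_{ij}\theta_{ij}^{-2}\le z^2w_1,\qquad\sum\pi_{ij}(1-\theta_{ij})^{-2}\le z^2w_2.$$
By Jensen's inequality, the $\pi$-weighted mean $\bar\theta$ satisfies $z\bar\theta\ge(2w_1)^{-1/2}$ and $z(1-\bar\theta)\ge(2w_2)^{-1/2}$. Add these and let $z\downarrow\lambda$. ∎

The remaining lemmas serve Theorem 2. For a matrix $\Sigma$ with $s\times s$ blocks of size $n$, put $\Gamma(\Sigma)_{ij}=n^{-1}\operatorname{tr}\Sigma_{ij}$. The next lemma is related to the extremal problem for random subframes studied in [16].

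**Lemma 4.** *For $\epsilon\in(0,1)$ there are $b\ge1$ and $s_0$ with the following property. Let $s\ge s_0$ and $0\ne x\in[0,1]^s$. Let $G\succeq0$ be a random block matrix of rank at most $(\nu(x)-\epsilon s)n$, whose law is invariant under signed permutations of the blocks. Then there is a deterministic $\alpha\in[-1,1]^s$ such that $\Sigma=b(\operatorname{diag}(\alpha)\otimes I+G)_-$ satisfies*
$$\|\mathbb E\,\Gamma(\Sigma)-\operatorname{diag}(x)^2\|_*+n^{-1}\mathbb E\operatorname{tr}(G\Sigma)\le\epsilon s.$$

*Proof.* Put $\rho=\epsilon/4$ and $h(\alpha)=(sn)^{-1}\mathbb E\|(\operatorname{diag}(\alpha)\otimes I+G)_-\|_F^2$. On the cube, $h$ is symmetric and $-2/s\le\partial_ih\le0$. We first prove, for large $s$, that
$$\sum_i\alpha_ix_i^2\le-\epsilon s\quad\Longrightarrow\quad h(\alpha)\ge\rho^7/2.\tag{3}$$

Raise all entries of $\alpha$ below its $\lceil\rho s\rceil$th smallest entry to that value, and then add $\rho$ to every entry. The resulting vector $c$ satisfies $\sum c_ix_i^2<0$. Its minimum $c_0$ is negative and occurs at least $\rho s$ times.

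Draw $\beta_1,\dots,\beta_s$ uniformly from the entries of $c$, independently of each other and of $G$. Integrating the difference of the distribution functions shows that the sorted vectors $\beta$ and $c$ have expected $\ell_1$ distance at most $\sqrt s$. Hence
$$\mathbb Eh(\beta-\rho)\le h(\alpha)+2/\sqrt s=:\delta^2.$$

Let $B$ be the compression of $\operatorname{diag}(\beta)\otimes I$ to $\ker G$. On that space put $\Omega=(\rho I-B)_+$ and $R=(B+\Omega)^{-1}$, and extend both by zero. Then $0\preceq R\preceq\rho^{-1}I$, and interlacing gives $\mathbb E\|\Omega\|_F^2\le sn\delta^2$. Since $\operatorname{tr}(BR)=\dim\ker G-\operatorname{tr}(\Omega R)$,
$$\frac1{sn}\sum_i\mathbb E\operatorname{tr}(I-\beta_iR_{ii})\le\frac{\nu(x)}s-\epsilon+\frac\delta\rho.\tag{4}$$

Let $R^i,\Omega^i$ result from replacing $\beta_i$ by $c_0$. The block $S_i=(R^i)_{ii}\succeq0$ is independent of $\beta_i$. The resolvent identity gives
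$$R_{ii}=(S_i-E_i)\big(I+(\beta_i-c_0)S_i\big)^{-1},\qquad E_i=[R(\Omega-\Omega^i)R^i]_{ii}.$$
If $\Pi_i$ projects onto block $i$, then $\|E_i\|_F\le\rho^{-1}(\|\Pi_iR\Omega\|_F+\|\Omega^iR^i\Pi_i\|_F)$. The pair $(R^i,\Omega^i)$ has the law of $(R,\Omega)$ conditioned on an event of probability at least $\rho$. Therefore
$$\sum_i\mathbb E\|E_i\|_F^2\le4\rho^{-5}sn\delta^2.$$
Dropping the $E_i$ thus changes the left side of (4) by at most $4\rho^{-5/2}\delta$.

After they are dropped, an eigenvalue $y$ of $S_i$ contributes $1/(1+w\beta_i)$ to the trace, where $w=y/(1-c_0y)\ge0$. All the numbers $1+wc_j$ are positive. Averaging over $\beta_i$ and applying the Cauchy–Schwarz inequality,
$$\frac1s\sum_j\frac1{1+wc_j}\ge\frac{(\sum_jx_j)^2}{s\sum_jx_j^2(1+wc_j)}\ge\frac{\nu(x)}s.$$
Comparison with (4) gives $4\rho\le5\rho^{-5/2}\delta$, which proves (3).

Now take $b=8\rho^{-7}$, and let $\alpha$ minimize $\frac12bs\,h(\alpha)+\sum\alpha_ix_i^2$ on the cube. Comparison with $\alpha=0$ gives $h(\alpha)\le2/b$, so $\sum\alpha_ix_i^2>-\epsilon s$ by (3). Sign invariance makes $\mathbb E\,\Gamma(\Sigma)$ diagonal, say with entries $\gamma_i$. The objective has gradient $(x_i^2-\gamma_i)_i$, so optimality gives
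$$\sum_i|x_i^2-\gamma_i|\le\sum_i\alpha_i(\gamma_i-x_i^2).$$
Finally,
$$\sum_i\alpha_i\gamma_i+n^{-1}\mathbb E\operatorname{tr}(G\Sigma)=n^{-1}\mathbb E\operatorname{tr}\big[(\operatorname{diag}(\alpha)\otimes I+G)\Sigma\big]\le0.$$
These inequalities prove the lemma. ∎

**Lemma 5.** *If $A\succeq-I$, then $\|(A+T^TT)_--(A+T'^TT')_-\|_F\le2\|T-T'\|_F$.*

*Proof.* Put $H=A+T^TT$, $H'=A+T'^TT'$ and $E=T-T'$, so that $H-H'=T^TE+E^TT'$. For $u,v\ge-1$,
$$|u_--v_-|\le\frac{|u-v|}{1+\max(u_+,v_+)}.$$
Taking matrix entries between eigenbases of $H$ and $H'$ gives
$$\|H_--H'_-\|_F\le\|(I+H_+)^{-1}T^TE\|_F+\|E^TT'(I+H'_+)^{-1}\|_F.$$
Each term is at most $\|E\|_F$, because $T^TT\preceq I+H_+$ and $T'^TT'\preceq I+H'_+$. ∎

The last lemma adapts the leverage-reducing reweighting of [17].

**Lemma 6.** *Let $L\subset\mathbb R^{n_1\times n_2}$ have dimension at most $m$, and let $\Lambda>0$. There is $0\preceq D\preceq I$ with $\operatorname{tr}(I-D)\le m/\Lambda$ such that an orthonormal basis $(Y_k)$ of $LD^{1/2}$ satisfies $\sum_kY_k^TY_k\preceq\Lambda I$.*

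*Proof.* For a basis $(A_k)$ of $L$ and $t>0$, put
$$\Phi(D)_{kl}=\operatorname{tr}(A_kDA_l^T),\qquad K_t(D)=\sum_{k,l}\big[(\Phi(D)+tI)^{-1}\big]_{kl}A_k^TA_l.$$
Brouwer's theorem gives a solution of $D_t=(I+K_t(D_t)/\Lambda)^{-1}$. Then $D_t^{1/2}K_t(D_t)D_t^{1/2}=\Lambda(I-D_t)$, and the left side has trace at most $m$.

The quadratic form of the left side at $v$ is $\sum_jb_j^T(\Phi(D_t)+tI)^{-1}b_j$, where $(b_j)_k=(A_kD_t^{1/2}v)_j$. Let $D$ be a limit point of $D_t$ as $t\downarrow0$. The function $(b,\Phi)\mapsto\sup_y(2y^Tb-y^T\Phi y)$ is lower semicontinuous. Hence the limiting form, with a pseudoinverse, is at most $\Lambda\|v\|_2^2$. That form equals $\sum_k\|Y_kv\|_2^2$. ∎

### 3.2. Proofs

*Proof of Proposition 1.* For a subset $\mathcal S$ of the unit sphere with Gaussian width $w$, Gordon's theorem [3] gives $\inf_{\mathcal S}\|\mathcal A(W)\|_2\ge\sqrt{m-1}-w-t$ with probability at least $1-e^{-t^2/2}$. The set $\{\|W\|_F=1,\ \nu(W)\le\Delta\}$ has $w\le\sqrt\Delta(\sqrt{n_1}+\sqrt{n_2})$. ∎

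*Proof of Theorem 1.* Proposition 1 gives one inequality. Suppose the other fails. Then there are $c\in(0,1)$ and a sequence of operators whose null spaces satisfy
$$\|W\|_F\le\epsilon\|W\|_*,\qquad\epsilon=c(\sqrt{n_1}+\sqrt{n_2})/\sqrt m.$$
By duality, every $X$ is within spectral distance $\epsilon\|X\|_F$ of $L=(\ker\mathcal A)^\perp$. We shall extract from the approximation error a semicircular component that is too large for this bound.

**Step 1: Linearization.** Pass to dilations, so that $L\subset\mathbb D$. For $X\in\mathbb D$, let $Y\in L$ have least Frobenius norm subject to $\|Y-X\|\le\epsilon\|X\|_F/\sqrt2$. Put
$$d=n_1n_2,\qquad\mu=\frac mN\to\infty,\qquad\lambda=\frac c{\sqrt2}\Big(\sqrt{N/n_1}+\sqrt{N/n_2}\Big).$$
Take independent standard Gaussian vectors $u_i$ and $v_i$ in the first $n_1$ and last $n_2$ coordinates, respectively. Set
$$X=X^{(k)}=\frac1{\sqrt{2k}}\sum_{i\le k}(u_iv_i^T+v_iu_i^T),\qquad Z=\frac md(Y-X).$$
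The covariance of $X$ is the projection $P_{\mathbb D}$. Moreover, $\|X\|_F/\sqrt d\to1$ in mean square, uniformly in $k$, and
$$\|Z\|\le\lambda\sqrt\mu\,\|X\|_F/\sqrt d.\tag{5}$$

Define $M_k(W)=\frac md\mathbb E[Y\langle X,W\rangle]$. Its range lies in $L$. The cross-covariance of $Z$ and $X$ is $M_k-\frac mdP_{\mathbb D}$, and $\|\frac mdP_{\mathbb D}\|_F^2=o(m)$. Writing $L_a(W)=aW$, Bessel's inequality gives
$$\|L_a(M_k-\tfrac mdP_{\mathbb D})\|_F^2\le\mathbb E\|aZ\|_F^2\le\lambda^2\mu\|a\|_F^2.\tag{6}$$
Let $\|Q\|_\infty$ be the norm of a linear map $Q$ on matrices equipped with the spectral norm. Since $\|X\|_*\le\sqrt{2k}\|X\|_F$,
$$\big|\operatorname{tr}(QM_k)-\tfrac md\operatorname{tr}(QP_{\mathbb D})\big|=|\mathbb E\langle X,QZ\rangle|\le m\sqrt{2k/\mu}\,\|Q\|_\infty.\tag{7}$$

In particular, $\operatorname{tr}M_1=m+o(m)$. Since $M_1$ has rank at most $m$, this gives $\|M_1\|_F^2\ge m-o(m)$. If $n_1/N\to0$, it contradicts (6) and the bound $\mathbb E\|Z\|_F^2\le2n_1\lambda^2\mu=(c^2+o(1))m$. Passing to a subsequence, we may therefore assume $n_i/N\to w_i>0$. We also write $\lambda$ for the limit of $\lambda$.

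**Step 2: Removal of the structured part.** We use a splitting modeled on the Koopman–von Neumann decomposition. Let $\mathcal H$ be the Hilbert ultraproduct of sequences of maps with $\|M\|_F^2=O(m)$, with inner product $\lim m^{-1}\operatorname{tr}(M^TM')$.

Call $Q$ *tame* if $\|Q\|_\infty+\|Q^T\|_\infty=O(1)$. This implies $\|Q\|=O(1)$, since it bounds the spectral radius of $Q^TQ$. Let $\mathcal I$ consist of the sums $Q_1+Q_2$ in which

- $Q_1$ is tame and $\|Q_1\|_F^2=o(N^2)$;
- $\|Q_2\|=O(1)$ and $Q_2$ has rank $o(m)$.

This algebra is closed under transposition and under multiplication by tame maps. By (6), (7) and the Cauchy–Schwarz inequality,
$$\operatorname{tr}((I-Q)M_k)=m+o(m)\qquad(Q\in\mathcal I,\ k=o(\mu)).\tag{8}$$

Let $\Pi$ be the orthogonal projection onto
$$\mathcal H_0=\{M\in\mathcal H:QM=MQ=0\text{ for all }Q\in\mathcal I\}.$$
It commutes with left and right multiplication by tame maps.

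For every $A\in\mathcal H$, the element $\Pi A$ is a limit of elements $(I-Q)A(I-Q')$ with $Q,Q'\in\mathcal I$. Indeed, the shortest element $A'$ of $A+\overline{\mathcal IA}$ is orthogonal to $\overline{\mathcal IA}$, which contains $Q^TQA'$. Hence $QA'=0$ for all $Q\in\mathcal I$, and $A'$ is the projection of $A$ onto the common kernel of the left action. Repeat this for the right action, which commutes with the left one.

The sequences $k=o(\mu)$ of powers of two form a directed set. Let $\bar M$ be a weak cluster point of the bounded net $(M_k)$, and put $M=\Pi\bar M$. By Mazur's theorem, $\bar M$ lies in the closed convex hull of the $M_k$, all of which have range in $L$. By (8), $M$ is therefore a limit of maps of rank at most $m$ and trace $m+o(m)$. Consequently,
$$\|M\|_{\mathcal H}\ge1.\tag{9}$$
Best rank-$m$ approximation and compression give a representative of rank at most $m$ with $M=P_{\mathbb D}MP_{\mathbb D}$.

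**Step 3: Truncation.** For a map $A$, put $\kappa(A)=\sum_{i,j}A(E_{ij})A(E_{ij})^T$, where the $E_{ij}$ are the matrix units. This is a partial trace of $AA^T$, and $\|L_aA\|_F^2=\operatorname{tr}(a\kappa(A)a^T)$. It is block diagonal if $A$ has range in $\mathbb D$. For a projection $e$, write $C_e(W)=eWe$.

By (6), $\|L_aM\|_{\mathcal H}^2\le\lambda^2\lim\tau(a^Ta)$ for bounded $a$. Apply this to the spectral projection $f$ of $\kappa(M)$ above $2\lambda^2\mu$. It gives $\tau f=o(1)$, so $I-C_{I-f}\in\mathcal I$. Replacing the representative by $C_{I-f}M$, we obtain
$$\kappa(M)\preceq2\lambda^2\mu I.\tag{10}$$

Fix $\delta>0$. Let $V$ project onto the right singular vectors of $M$ with singular values in $(0,t]$. Let $e$ be the spectral projection of $\kappa(V)$ on $[0,t\mu]$, and put $M_\delta=MVC_e$.

For some constant $t$, we have $\|M-M_\delta\|_{\mathcal H}\le\delta$. Indeed, only $O(m/t^2)$ singular values are discarded, and $I-e$ has rank at most $N/t$. If every constant $t$ failed, letting $t\to\infty$ slowly would give $Q\in\mathcal I$ with $MQ\ne0$. Note also that $M_\delta M_\delta^T\preceq MM^T$.

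**Step 4: A fourth moment estimate.** Let $A$ be $M_\delta$ or $M_\delta M_\delta^T$. Write its operator Schmidt decomposition as
$$A(W)=\sum_ls_lA_lWB_l^T,$$
where $s_l\ge0$ and $(A_l)$, $(B_l)$ are orthonormal families. We claim that
$$\sum_ls_l^4=o(m\mu^2).\tag{11}$$

Write $A=FG^T$ with $(F,G)=(MV,C_eV)$ or $(M_\delta,M_\delta)$. Both factors are bounded, have symmetric outputs, and satisfy $\|\kappa\|=O(\mu)$. The Cauchy–Schwarz inequality gives
$$s_l=\sum_{i,j}\langle A_l^TF(E_{ij}),\,G(E_{ij})B_l^T\rangle\le\sqrt{\|\kappa(F)\|\,\|\kappa(G)\|}=O(\mu).$$
Furthermore, the matrices
$$\kappa(A)=\sum s_l^2A_lA_l^T=\sum s_l^2B_lB_l^T,\qquad\kappa(A^T)=\sum s_l^2A_l^TA_l=\sum s_l^2B_l^TB_l$$
have norm $O(\mu)$.

Put $Q(W)=\mu^{-2}\sum s_l^3A_lWB_l^T$. The inequality $\|\sum x_lWy_l^T\|^2\le\|\sum x_lx_l^T\|\,\|W\|^2\,\|\sum y_ly_l^T\|$ shows that $Q$ is tame. Also $\|Q\|_F^2=O(m)=o(N^2)$. Thus $Q^T\in\mathcal I$, and $Q^TA=0$ in $\mathcal H$. Since $A$ has rank at most $m$,
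$$\mu^{-2}\sum_ls_l^4=\operatorname{tr}(Q^TA)\le\sqrt m\,\|Q^TA\|_F=o(m).$$

**Step 5: Comparison of moments.** Put $\zeta=\mu^{-1/2}M_\delta X^{(k')}$. Its covariance is $\mu^{-1}M_\delta M_\delta^T$, whatever $k'$ is. The singular values of its map $\eta$ are the Schmidt coefficients of this covariance. By (10) and (11), $\zeta$ satisfies the three assumptions of Lemma 2.

Given the vectors $u_i$, the matrix $\zeta$ is Gaussian. In terms of the Schmidt decomposition of $M_\delta$, its conditional second moment is
$$H=\frac2{\mu k'}\sum_{i\le k'}\sum_ls_l^2A_lu_iu_i^TA_l^T.$$
Since $\|\operatorname{Cov}(u_iu_i^T)\|\le2$,
$$\|H-\mathbb EH\|_{L^2}^2\le\frac{8\sum_ls_l^4}{k'\mu^2N}=o(\mu/k').$$
Hence there is a sequence $k_0=o(\mu)$ of powers of two such that this is $o(1)$ for all $k'\ge k_0$.

Let $f$ be the spectral projection of $H$ above $4\lambda^2$, and put $\xi=(I-f)\zeta(I-f)$. Since $\mathbb EH\preceq2\lambda^2I$,
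$$\|\xi-\zeta\|_{L^2}^2\le2\,\mathbb E\,\tau(Hf)\le2\lambda^{-2}\|H-\mathbb EH\|_{L^2}^2=o(1).$$
So $\xi$ is as required in Lemma 2.

Fix $q$ and a power of two $J$. For $k\ge Jk_0$ in our directed set, split $X^{(k)}$ into $J$ independent groups of size $k'=k/J$. Form $S$ and $T$ as in Lemma 2, so that $\|S-\mu^{-1/2}M_\delta X^{(k)}\|_{L^2}=o(1)$. Because $Y\in L$,
$$\|\mu^{-1/2}(I-P_L)Z\|_{L^2}^2\le m/d=o(1).$$
Lemma 2 with $P=P_L$ therefore gives
$$\lim\mu^{-1/2}\mathbb E\,\tau(ZS^{2q-1})=\langle M_k,TM_\delta\rangle_{\mathcal H}+O(J^{-1/2}).$$
By (5), the left side is at most $\lambda\lim(\mathbb E\,\tau S^{2q})^{1-1/(2q)}$. Put $\alpha_q^\delta=\lim\tau a_{2q}$. Passing to the cluster point and then letting $J\to\infty$, we obtain
$$\langle\bar M,TM_\delta\rangle_{\mathcal H}\le\lambda(\alpha_q^\delta)^{1-1/(2q)}.$$

By (10), $T$ is tame with a bound independent of $\delta$. As $TM\in\mathcal H_0$, we have $\langle\bar M,TM\rangle_{\mathcal H}=\langle M,TM\rangle_{\mathcal H}$. By (2), $\langle M_\delta,TM_\delta\rangle_{\mathcal H}=\alpha_q^\delta$. Hence
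$$\alpha_q^\delta\le\lambda(\alpha_q^\delta)^{1-1/(2q)}+O_q(\delta).$$

Let $\alpha_q$ be defined from $\mu^{-1/2}MX$ in the same way. The difference of the two maps $\eta$ is completely positive, and its value at $I$ has limiting normalized trace $O(\delta)$. Induction in (2), using the $L^1$ norm, gives $\alpha_q-\alpha_q^\delta=O_q(\delta)$.Letting $\delta\to0$ yields $\alpha_q\le\lambda^{2q}$ for all $q$, while $\alpha_1\ge1$ by (9). Lemma 3 now forces $c\ge1$, a contradiction. ∎

*Proof of Theorem 2.* It suffices to obtain error $C\epsilon^{p/2}s$ with an absolute constant $C$, since decreasing $\epsilon$ weakens the hypothesis on $m$. Write $n=n_2$, so that $m\le sn$. Take $b$ from Lemma 4 and put
$$\Lambda=bs/\epsilon,\qquad J=\lceil32b^2s/\epsilon^2\rceil.$$
We shall choose $\gamma>0$ small in terms of $p$ and $\epsilon$, and then $K$ large.

Apply Lemma 6 to $L=(\ker\mathcal A)^\perp$ and put $\mathcal B(W)=(\langle Y_k,W\rangle)_k$. Then $\mathcal B(W)=0$ implies $\mathcal A(WD^{1/2})=0$. Write $\mathcal B_V(X)=\mathcal B(VX)$.

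**Step 1: Low-rank corrections.** For a standard Gaussian $V\in\mathbb R^{n_1\times J}$, the matrix $Q=J^{-1}\mathcal B_V\mathcal B_V^T$ has mean $I$, and
$$\mathbb E\|Q-I\|_F^2\le\frac2J\sum_{k,l}\|Y_kY_l^T\|_F^2=\frac2J\Big\|\sum_kY_k^TY_k\Big\|_F^2\le\frac{2\Lambda m}J.$$
Fix $V$ with $\|Q-I\|_F^2\le8\Lambda m/J$ and $\|V\|\le3\sqrt{n_1}$. The eigenvectors of $Q$ with eigenvalues below $1/2$ span a space $\mathcal E$ of dimension at most $32\Lambda m/J\le\epsilon sn/b$. For $y\perp\mathcal E$, the matrix $Z=V\mathcal B_V^T(JQ)^+y$ satisfies
$$\mathcal B(Z)=y,\qquad\operatorname{rank}Z\le J,\qquad\|Z\|_F^2\le18n_1\|y\|_2^2/J.\tag{12}$$

**Step 2: An approximate null matrix.** On some subspace of dimension $n'\ge n_1/2$, we have $\sum_kY_kY_k^T\preceq(2m/n_1)I$. Let $U$ have $s$ independent standard Gaussian columns in this subspace. Put $T=\mathcal B_U/(\gamma\sqrt s)$, and apply Lemma 4 to $G=T^TT$. This gives $0\preceq\Sigma\preceq bI$.

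By Lemma 5, the map $U\mapsto\Gamma(\Sigma)$ has squared Lipschitz constant at most $8b^2/(\gamma^2n_1)$ in Frobenius norms. The Gaussian Poincaré inequality, applied to each entry, gives
$$\mathbb E\|\Gamma(\Sigma)-\mathbb E\,\Gamma(\Sigma)\|_*\le\frac{3bs}\gamma\sqrt{s/n_1}\le\epsilon s.$$

Given $U$, take a centered Gaussian $X\in\mathbb R^{s\times n}$ with covariance $\Sigma/n$, conditioned on $\mathcal B(UX)\perp\mathcal E$. Its covariance is $\Sigma'/n$, where $\Sigma'\preceq\Sigma$ and $\operatorname{rank}(\Sigma-\Sigma')\le\dim\mathcal E$. Each entry of $XX^T$ has conditional variance at most $2b^2/n$. Thus each of
$$\|\Gamma(\Sigma-\Sigma')\|_*,\qquad\mathbb E\|XX^T-\Gamma(\Sigma')\|_*,\qquad\mathbb E\|X(I-D)X^T\|_*$$
is at most $\epsilon s$. Together with Lemma 4, these bounds give
$$\mathbb E\Big[\|XDX^T-\operatorname{diag}(x)^2\|_*+\|TX\|_2^2\Big]\le5\epsilon s.$$
Fix an outcome for which the bracket is at most $10\epsilon s$ and the singular values of $U/\sqrt{n'}$ lie in $[1-\epsilon,1+\epsilon]$.

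**Step 3: An exact null matrix.** Apply (12) to $y=\mathcal B(UX)/\sqrt{n'}$. Then $\|Z\|_F^2\le360\gamma^2s$. Put
$$W_0=UXD^{1/2}/\sqrt{n'},\qquad W=W_0-ZD^{1/2}\in\ker\mathcal A.$$
Mirsky's inequality and the bound $|u-v|^2\le|u^2-v^2|$ for $u,v\ge0$ give $\|\sigma(XD^{1/2})-x\|_2^2\le10\epsilon s$. Hence $\|\sigma(W_0)-x\|_2^2\le42\epsilon s$.

The vector $\sigma(W)-\sigma(W_0)$ has at most $s+J$ nonzero entries and Euclidean norm at most $\|Z\|_F$. By Hölder's inequality,
$$\sum_i|\sigma_i(W)-x_i|^p\le(42\epsilon)^{p/2}s+(360\gamma^2)^{p/2}(s+J).$$
Since $J/s$ is bounded in terms of $\epsilon$, a small $\gamma$ completes the proof. ∎

*Proof of Theorem 3.* Fix $t\in(0,1]$ and $0<\beta<t^{-p}$. Let $x$ consist of $r$ ones followed by $\lfloor\beta r\rfloor$ entries equal to $t$. Then
$$\sum_{i\le r}x_i^p-\sum_{i>r}x_i^p\ge(1-\beta t^p)r,\qquad\frac{\nu(x)}r\to\frac{(1+\beta t)^2}{1+\beta t^2}.$$
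Since $|u^p-v^p|\le|u-v|^p$, the matrix from Theorem 2 strictly violates the condition of Lemma 1 when $\epsilon$ is small. Let $\epsilon\to0$ and $\beta\uparrow t^{-p}$, and optimize over $t$. This proves the lower bound.

For the upper bound, suppose $W\ne0$ violates that condition. Scale it so that $\sum\sigma_i=\sum\sigma_i^2$, and put $\ell=\sup_{v>0}(2v-v^2)/v^p$. Then
$$\nu(W)=\sum_i(2\sigma_i-\sigma_i^2)\le\sum_{i\le r}(2\sigma_i-\sigma_i^2+\ell\sigma_i^p).$$
Writing $v=tu$ in the definition of $\ell$, we get
$$\frac{\nu(W)}r\le\sup_{u,t>0}\big[2u(1+t^{1-p})-u^2(1+t^{2-p})\big]=\sup_{t>0}\frac{(1+t^{1-p})^2}{1+t^{2-p}}.$$
For $t>1$ the last ratio is at most $1+t^{-p}<2$, and at $t=1$ it equals 2. Hence $\nu(W)\le C_pr$, and Proposition 1 gives the upper bound.

For $p<1$, the ratio tends to 1 as $t\to0$ and has negative derivative at $t=1$. Its maximum is therefore attained in $(0,1)$. There, $(1+\beta t)^2/(1+\beta t^2)$ is strictly increasing in $\beta=t^{-p}$, so $C_p$ is strictly increasing.

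For $p\le1/2$, the ratio is at most $(1+\sqrt t)^2<2$ when $t\le1/9$, and at most $1+9^p$ otherwise. Thus $C_p\to2$ as $p\to0$. The value $C_1=4$ is approached as $t\to0$. For $p=1/2$, the ratio is $(1+z)/(1-z+z^2)$ with $z=\sqrt t$, which is maximal at $z=\sqrt3-1$. ∎

## 4. Conclusion

For $n_2\ll m\ll n_1n_2$, Gaussian operators have the asymptotically largest spherical section constant, whatever the shape of the matrices. For $1\ll r\ll n_1\ll n_2$, they are also optimal for uniform recovery by global Schatten-$p$ minimization, and the gain over NNM is exactly the factor $4/C_p$.

The leading constant of $m_p(r)$ remains undetermined when $n_1$ and $n_2$ are comparable; there the bounds of Theorem 3 differ by a factor of at most four. Bounded ranks and ranks proportional to $n_1$ are not covered, and the proof of Theorem 1 gives no rate of convergence.
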